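# The Optimal Running Time for Approximating SVM with Sparse Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse constrained support vector machine of Lu and Li asks for a hyperplane of maximum margin with at most $s$ margin violations. We determine the time needed to respect this limit up to a factor $\alpha$. Suppose that $n$ samples lie in the unit ball of $\mathbb R^m$ and that margin $\gamma$ is attainable with $s$ violations. Put $k=\min\{s,\ m/\alpha,\ (\alpha\gamma)^{-2}\}$. A hyperplane with at most $\alpha s$ errors can be found in time $(2/\gamma)^{O(k+1)}\mathrm{poly}(n,m)$. Our main result is a matching lower bound. Under the Exponential Time Hypothesis, time $\exp(k^{1-\delta})\mathrm{poly}(n)$ does not suffice for any $\delta>0$. This holds on every family of instances where $s,m,\alpha,1/\gamma$ scale as fixed powers of one parameter and $k\to\infty$. We also show that, in polynomial time, no method improves on the error guarantee of the hinge loss by more than a polylogarithmic factor. The main tool is an encoding of satisfiability, of almost linear size, in which every sparse fractional solution can be rounded.

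**Keywords:** Support Vector Machine; Sparse Constraint; Exponential Time Hypothesis; Lossless Expander.

## 1 Introduction

The support vector machine (SVM) classifies data by a hyperplane of large margin. Let $x_1,\dots,x_n\in\mathbb R^m$ be samples with labels $y_i\in\{-1,1\}$. When they cannot be separated, a standard model is the L1-SVM
$$\min_{\omega,b}\ \tfrac12\|\omega\|^2+\rho\sum_{i=1}^n (z_i)_+,\qquad z_i=1-y_i(\omega^Tx_i+b).\tag{1}$$
It charges each sample by the size of its violation, so it controls the number of errors only indirectly. Lu and Li [18] proposed to count the violations. Their sparse constrained SVM (SCSVM) is
$$\min_{\omega,b}\ \tfrac12\|\omega\|^2\quad\text{s.t.}\quad z\in\Omega_s:=\{z:\|z_+\|_0\le s\}.\tag{2}$$
They applied a majorization method to the penalty problem
$$\min_{\omega,b}\ \tfrac12\|\omega\|^2+\tfrac\rho2\,\mathrm{dist}^2(z,\Omega_s)\tag{3}$$
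and studied its convergence to stationary points. A stationary point need not respect the limit $s$. This leaves open what it costs to keep the number of errors near $s$.

**Problem $\alpha$-SCSVM.** We are given samples with $\|x_i\|\le1$, integers $s\ge1$ and $\alpha\ge2$, and $\gamma\in(0,1]$. It is promised that the optimal value of (2) is at most $1/(2\gamma^2)$. Find a hyperplane that misclassifies at most $\alpha s$ samples.

Two polynomial-time guarantees are classical. The hinge loss gives $\alpha=O(1/\gamma)$, and the sampling idea of Kearns and Li [16] gives $\alpha=O(m)$. Ben-David and Simon [4] gave algorithms with running time exponential in $\tilde O(\gamma^{-2})$. Birnbaum and Shalev-Shwartz [7] traded time against $\alpha$, with exponent $\tilde O(1/(\alpha\gamma))$, but their classifier is not a hyperplane. They asked whether a hyperplane can be found within the same bounds. Diakonikolas, Kane and Manurangsi [9] found a hyperplane with exponent $\tilde O((\alpha\gamma)^{-2})$.

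On the negative side, Arora et al. [2] and Amaldi and Kann [1] ruled out the factor $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms. The work closest to ours is [9]. Under the Exponential Time Hypothesis (ETH), it shows that a *constant* factor needs time $\exp(\gamma^{-2+o(1)})$. For $\alpha=\gamma^{-a}$ it excludes only polynomial time, for some small $a>0$, and it assumes the Sliding Scale Conjecture. Tight trade-offs between time and approximation are known for some other problems, such as independent set [8].

**Our Contribution.** We show that the complexity of $\alpha$-SCSVM is governed by
$$k=\min\Big\{s,\ \frac m\alpha,\ \frac1{(\alpha\gamma)^2}\Big\}.\tag{4}$$
When the parameters scale as fixed powers of one variable and $k\to\infty$, the optimal running time under ETH is $\exp(k^{1+o(1)})\mathrm{poly}(n)$ (Theorems 2.2 and 6.2). Our results have three consequences.

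- Relaxing the limit from $s$ to $\alpha s$ does not lower the exponent until $\alpha$ passes $\min\{m/s,\ 1/(\gamma\sqrt s)\}$.
- The exponent $(\alpha\gamma)^{-2}$ of [9] is optimal for every $\alpha\asymp\gamma^{-a}$ with $0\le a<1$. The question of [7] therefore has a negative answer on this whole range.
- In polynomial time, the factor $O(1/\gamma)$ of L1-SVM is optimal up to a power of $\log(1/\gamma)$.

The lower bound is the main contribution. A reduction from formulas of size $N$ with $k=N^{O(1)}$ would only exclude time $\exp(k^\delta)$ for some small $\delta$. We need $k=N^{1+o(1)}$, while the gap $\alpha$ is an arbitrary power of $N$. We obtain this from a PCP with constant gap. A hyperplane with few errors yields nearly consistent local distributions of small support. We attach hash values to the local labels, so that one label determines its neighbours, and then spread a single label over the whole instance.

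Several ingredients come from earlier work. The hash maps are the expanders of Guruswami, Umans and Vadhan [14]. Routing constraints through a network is standard in PCP constructions [20, 3]. The spreading argument is a form of the cone method [13], related to the use of covers in agreement testing [12, 10]. Encoding constraints by samples with a small slack follows [2, 9]. Low-weight solutions of consistency equations between tables also appear in recent hardness results for lattices [23].

Section 2 gives the algorithms. Section 3 turns systems of local constraints into samples. Section 4 builds a system of almost linear size, and Section 5 shrinks its label sets. Section 6 proves the lower bounds, and Section 7 concludes.

**Notation.** A sample is misclassified if $y_i(\omega^Tx_i+b)\le0$. Logarithms are to base 2, and $[B]=\{1,\dots,B\}$. For a map $\pi$ and a measure $p$, the image measure is $\pi p$. Taking images does not increase $\ell_1$ distances. The size $N$ of a 3CNF formula is its number of variables plus clauses. ETH says that satisfiability needs time $2^{\Omega(N)}$ [15]. Our reductions are deterministic, and for randomized algorithms ETH means its randomized version.

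## 2 Algorithms for SVM with Sparse Constraint

This section combines the perceptron, the guessing of influential outliers from [9], and the sampling idea of [16].

Write $\theta=(\omega,b)$ and $a_i=y_i(x_i,1)$, so that $\|a_i\|^2\le2$. Take a feasible point $\theta^*$ of (2) with $\|\omega^*\|\le1/\gamma$. Truncating $b^*$ to $|b^*|\le\|\omega^*\|+1$ creates no violation, so we may assume $\|\theta^*\|^2\le5/\gamma^2$. Call the at most $s$ samples it violates *outliers*, and the others *inliers*. The point $\theta^\circ=2\theta^*$ satisfies $\|\theta^\circ\|^2\le20/\gamma^2$ and $a_i^T\theta^\circ\ge2$ for all inliers.

**Algorithm 2.1** (one run, for a given finite schedule of step types)

- **S1** Set $\theta=0$. No index is marked.
- **S2** Let $A=\{i:a_i^T\theta<1\}$. If $|A|\le\alpha s$ and $\|\theta\|\le9/\gamma$, output $\theta$.
- **S3** Perform the next scheduled step and go to S2. If this is impossible, the run fails. The step types are:
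  - *discard:* mark the first unmarked $i\in A$;
  - *single:* add $a_i/2$ to $\theta$, for the first unmarked $i\in A$;
  - *mean:* add $\frac1{8|A|}\sum_{i\in A}a_i$ to $\theta$;
  - *random:* subtract $\frac\alpha{16}a_i$ from $\theta$, for a uniform $i\in A$.

**Theorem 2.2.** *With probability at least $2/3$, $\alpha$-SCSVM can be solved in $(2/\gamma)^{O(k+1)}\mathrm{poly}(n,m)$ operations. The output has at most $\alpha s$ margin violations and satisfies $\|\omega\|\le9/\gamma$.*

*Proof.* Put $\Phi=\|\theta^\circ-\theta\|^2$ and $g_i=a_i^T(\theta^\circ-\theta)$. Every inlier in $A$ has $g_i>1$. As long as $\Phi$ has not increased, $\|\theta\|\le9/\gamma$ and $|g_i|\le7/\gamma$. There are at most $(J+2)^{j+1}$ schedules with at most $j$ steps of one type and at most $J$ of another.

*Case $k=s$.* Discard if the first unmarked index in $A$ is an outlier, and take a single step otherwise. A single step lowers $\Phi$ by at least $1/2$. So some schedule with at most $s$ discards and $40/\gamma^2$ single steps succeeds. We try them all.

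*Case $k=(\alpha\gamma)^{-2}$.* Suppose $|A|>\alpha s$, so that at least half of $A$ consists of inliers. If the mean of $g_i$ over $A$ is at least $1/4$, a mean step lowers $\Phi$ by at least $1/32$.

Otherwise the sum of $g_i$ over the outliers in $A$ is below $-|A|/4$. Those with $g_i\ge-\alpha/8$ contribute at least $-|A|/8$. Hence at least $\gamma|A|/56$ indices have $g_i<-\alpha/8$. A random step that draws one of them lowers $\Phi$ by at least $\alpha^2/128$.

This adaptive strategy succeeds with probability at least $(\gamma/56)^j$, where $j=\lfloor2560k\rfloor$. It uses at most $j$ random steps and $640/\gamma^2$ mean steps. So the success probabilities of these schedules sum to at least $(\gamma/56)^j$, and we run each $O((56/\gamma)^j)$ times.

*Case $k=m/\alpha$.* Here $m\le\gamma^{-2}$. The convex set
$$\{\theta:\ \|\theta\|\le6/\gamma,\ a_i^T\theta\ge1\text{ for all inliers}\}$$
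contains the ball of radius $1/2$ around $\theta^\circ$. Vaidya's cutting plane method [22] therefore reaches this set with $O(m\log(2m/\gamma))$ separation queries and polynomially many other operations.

We answer a query of norm above $6/\gamma$ by the norm constraint. For any other query we stop if $|A|\le\alpha s$, and otherwise return the constraint of a uniform $i\in A$. Each answer is valid with probability at least $1-1/\alpha$. So a run succeeds with probability $(2/\gamma)^{-O(k)}$, and we repeat it. ∎

## 3 From Projection Systems to SVM with Sparse Constraint

A *projection system* is a finite directed graph whose vertices are called *views*. Each view $v$ has a nonempty finite label set $\Lambda_v$. Each arc $e=(v,v')$ has a map $\pi_e:\Lambda_v\to\Lambda_{v'}$. The *degree* is the largest number of arcs meeting a view.

A *solution* is a choice of labels $X_v$ with $\pi_e(X_v)=X_{v'}$ on all arcs. A *fractional solution* is any family of probability distributions $p_v$ on the sets $\Lambda_v$. Its *total support* and its *defect* are, respectively,
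$$\sum_v|\mathrm{supp}\,p_v|\qquad\text{and}\qquad\sum_{e=(v,v')}\|\pi_ep_v-p_{v'}\|_1 .$$

**Proposition 3.1.** *Let $N,Z,\alpha\ge2$ be integers and $s_0=2NZ^3$. Consider a projection system with at most $NZ$ views, degree at most $Z$, and at most $Q\le2^Z$ labels per view. In time $\mathrm{poly}(N,Z,Q,\alpha)$ one can construct samples in the unit ball, with at most $NZ^3Q$ features, such that the following hold.*

*(i) If the system has a solution, then (2) with $s=s_0$ has a feasible point with $\|\omega\|^2\le4096\,\alpha^2NZ^{15}$.*

*(ii) If some hyperplane misclassifies at most $2\alpha s_0$ samples, then there is a fractional solution with total support at most $5\alpha NZ^3$ and defect at most $N/Z$.*

*Proof.* Add a root view with one label, and an arc from every other view to the root. There are now at most $NZ^2$ arcs. Give the labels of each view distinct $Z$-bit names.

Replace each arc $e=(v,v')$ by a path through new views numbered $Z-1,\dots,1$. The labels of view number $h$ are the pairs $(\pi_e(X),\text{ first }h\text{ bits of }X)$ with $X\in\Lambda_v$. Along the path we use the natural maps. They compose to $\pi_e$, and each label has at most two preimages. There are at most $V:=NZ^3$ views in all.

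Introduce one variable $u_\sigma$ for each label $\sigma$ of each view, and call the root variable $u_0$. For each arc of the subdivided system and each label $\sigma$ of its head, define the *residual*
$$E(u)=u_\sigma-\sum_{\sigma'\mapsto\sigma}u_{\sigma'}.$$
Put $W=4\alpha V=2\alpha s_0$ and $\tau=1/(32\alpha Z^6)$. We list the following linear forms:

- the *hard* forms $\tau u_0+E(u)$, $\tau u_0-E(u)$ and $\tau u_0+u_\sigma$, each $W+1$ times;
- the *soft* forms $\tau u_0-u_\sigma$, each once.

Each form equals $2u^Tx$ for some $x$ with $\|x\|\le1$. For each listed form we create the two samples $(x,1)$ and $(-x,-1)$.

(i) Extend the solution to the new views and let $u$ be its indicator vector. It has at most $V$ ones. All forms are at least $\tau$, except for at most $V$ soft forms. So $(\omega,b)=(2u/\tau,0)$ has at most $s_0$ violations, and $\|\omega\|^2\le4V/\tau^2=4096\,\alpha^2NZ^{15}$.

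(ii) Put $u=\omega$. If both samples of a form are classified correctly, adding the two inequalities shows that the form is positive. So all hard forms are positive, and at most $W$ soft forms are not. In particular $u_0>0$, and we scale to $u_0=1$.

Call a variable *live* if $u_\sigma\ge\tau$. At most $W$ variables are live, and the others satisfy $|u_\sigma|<\tau$. Let $\tilde u\ge0$ be obtained by setting the others to zero. Then $|E(\tilde u)|\le4\tau$ for every residual, and $E(\tilde u)=0$ unless $E$ contains a live variable. The root variable occurs in at most $NZ\le W$ residuals, and any other variable in at most $Z+1$. Therefore
$$\sum_E|E(\tilde u)|\le8\tau ZW.$$

For an arc $e=(v,v')$ before subdivision, put $\epsilon_e=\|\pi_e\tilde u_v-\tilde u_{v'}\|_1$. This is at most the sum of $|E(\tilde u)|$ along its path, so $\sum_e\epsilon_e\le8\tau ZW$.

Let $p_v=\tilde u_v/\|\tilde u_v\|_1$, or any point mass if $\tilde u_v=0$. Then $\|p_v-\tilde u_v\|_1=\epsilon_{(v,\mathrm{root})}$. By the triangle inequality, the defect is at most $Z\sum_e\epsilon_e\le8\tau Z^2W=N/Z$. The total support is at most $W+NZ\le5\alpha NZ^3$. ∎

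## 4 A Projection System of Almost Linear Size

### 4.1 Linear Hash Maps

For maps $h_z$ indexed by *seeds* $z$, and a tuple $\mathbf z=(z_1,\dots,z_j)$, write $h_{\mathbf z}=(h_{z_1},\dots,h_{z_j})$.

**Proposition 4.1.** *Let $2\le H\le q$ be powers of two, and let $d,w\ge1$. In time $\mathrm{poly}(d,w,q)$ one can construct $\mathbb F_2$-linear maps $h_z:\mathbb F_2^d\to\mathbb F_q^w$, $z\in\mathbb F_q$, with the following property. Let $U\in\mathbb F_2^d$ be a random vector taking at most $H^{wj}$ values, and let $\mathbf z\in\mathbb F_q^j$ be uniform and independent of $U$. Then some decoder recovers $U$ from $(\mathbf z,h_{\mathbf z}(U))$ with error probability at most $jdHw/q$.*

*Proof.* Regard $f\in\mathbb F_2^d$ as a polynomial over $\mathbb F_q$ of degree less than $d$. Compute an irreducible polynomial $E$ of degree $d$ over $\mathbb F_q$ [21], and put
$$h_z(f)=\big((f^{H^i}\bmod E)(z)\big)_{i=0}^{w-1}.$$
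This is $\mathbb F_2$-linear, since $H$ is a power of two. By [14, Theorem 3.3], every set $S$ of at most $H^w$ such polynomials satisfies
$$\sum_z|h_z(S)|\ge\big(q-(d-1)(H-1)w\big)|S|.\tag{5}$$

Let $j=1$. List the values $f_1,f_2,\dots$ of $U$ in order of decreasing probability, and decode to the first one with the observed hash. Let $\chi_i$ count the seeds at which $f_i$ collides with an earlier value. Applying (5) to $\{f_1,\dots,f_l\}$ gives $\sum_{i\le l}\chi_i\le l\,dHw$ for every $l$. Summation by parts gives $\sum_i\Pr[U=f_i]\chi_i\le dHw$, as required.

For $j>1$, split the values into at most $H^{w(j-1)}$ blocks of size at most $H^w$. Apply the case $j=1$ to the conditional law in each block. Except with probability $dHw/q$, the decoder of the block containing $U$ returns $U$ from $(z_1,h_{z_1}(U))$. Given this event and $(z_1,h_{z_1}(U))$, at most one value per block remains possible, and the other seeds are still uniform and independent of $U$. Induction finishes the proof. ∎

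### 4.2 Constraints on a Grid

We use the quasi-linear PCP theorem [6, 11], with the degree reduction of [19]. It gives constants $\kappa_0>0$ and $\Delta\ge3$, and a polynomial-time map from a 3CNF formula $\varphi$ of size $N$ to a 3CNF formula $\varphi'$, with these properties:

- $\varphi'$ has $M\le N\log^{O(1)}N$ clauses, and each variable occurs at most $\Delta$ times;
- if $\varphi$ is satisfiable, so is $\varphi'$;
- otherwise every assignment violates at least $\kappa_0M$ clauses of $\varphi'$.

Taking disjoint copies, we assume $M\ge N$. Below, all lines and planes are parallel to the coordinate axes.

**Proposition 4.2.** *For each integer $c\ge3$ there are constants $D$ and $\kappa>0$ with the following property. From $\varphi$ one can compute in polynomial time a power of two $B$ with $N\le B^c\le N\log^{O(1)}N$. One can also compute, for each line of $[B]^c$, a circuit of size $O(B)$ defining a nonempty set of admissible words in $(\mathbb F_2^D)^B$, such that the following hold.*

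*(i) If $\varphi$ is satisfiable, some table $[B]^c\to\mathbb F_2^D$ is admissible on every line.*

*(ii) Otherwise, for every table and every choice of one admissible word per line, at least $\kappa B^c$ points disagree with the word of some line through them.*

*Proof.* Let $B$ be the least power of two with $B^c\ge4M$. Place the clauses and variables of $\varphi'$ at distinct points. Split their bipartite incidence graph into $\Delta$ matchings, and regard each matching as an involution of $[B]^c$.

Every permutation of $[B]^c$ is a product of $2c-1$ permutations that change only coordinate $1,2,\dots,c,\dots,2,1$, respectively [5]. Indeed, the permutation defines a $B$-regular bipartite multigraph between source and target lines of direction 1. Colour its edges properly with $B$ colours. Move each point to the layer given by its colour, route recursively inside the layers, and finish inside the target line. Let $\pi_{a,1},\dots,\pi_{a,2c-1}$ be these steps for matching $a$.

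The entry at a point $t$ consists of bits $R_{a,i}(t)$ for $a\in[\Delta]$ and $0\le i<2c$. Thus $D=2c\Delta$. The *local conditions* at $t$ are:

- $R_{a,0}(t)=R_{a,2c-1}(t)$ for all $a$;
- if $t$ hosts a variable, all the bits $R_{a,0}(t)$ are equal;
- if $t$ hosts a clause, the bits $R_{a,0}(t)$ of its incident edges satisfy it.

A word on a line is admissible if it meets the local conditions and if
$$R_{a,i}(\pi_{a,i}t)=R_{a,i-1}(t)$$
for all $a$, all $t$ on the line, and all steps $i$ in the direction of the line.

Admissible words exist. Choose the bits with $i=0$ and $i=2c-1$ to meet the local conditions. Then copy them forwards and backwards up to a step in another direction, which the line does not check.

For (i), copy the values of a satisfying assignment along the routes. For (ii), assign to each variable the bit $R_{1,0}$ at its point. A clause is satisfied unless a route from it to one of its variables contains a disagreeing point. Each point lies on at most $2c\Delta$ routes. So at least $\kappa_0M/(2c\Delta)$ points disagree, and $B^c\le2^{c+2}M$. ∎

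### 4.3 The System and Its Rounding

**Theorem 4.3.** *For each $\varepsilon\in(0,1)$ there is $C\ge1$ such that the following holds for large $N$. Given $\varphi$ of size $N$ and an integer $\lambda\ge\log N$, put $Z=\lceil N^\varepsilon\lambda^C\rceil$. In time $\mathrm{poly}(N,\lambda)$ one can construct a bipartite projection system with at most $NZ$ views and degree at most $Z$. Its labels have at most $Z$ bits, and its label sets and maps are given by circuits of size at most $Z$. Moreover:*

*(i) if $\varphi$ is satisfiable, the system has a solution;*

*(ii) otherwise, every fractional solution with $|\mathrm{supp}\,p_v|\le2^\lambda$ for all $v$ has defect greater than $N/Z$.*

*Proof.* Apply Proposition 4.2 with $c=\lceil5/\varepsilon\rceil$, and put $\eta=\kappa/(10c^3)$. Round $\lambda$ up to a power of two and let $q=B\lambda^{2c}$.

**Construction.** Fix a map $\iota:\mathbb F_q\to[B]$ with fibres of equal size. Take the maps $h_z$ of Proposition 4.1 with $d=B$, $H=2$ and $w=\lambda$. Define
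$$g_z:\mathbb F_2^B\to\mathbb F_2^r,\qquad g_z(f)=(f_{\iota(z)},h_z(f)),$$
where $r=1+\lambda\log q\le\lambda^2$ for large $N$.

A *face* is a point, line or plane of $\mathbb F_q^c$. Each face $F$ is a view, with label set
$$\Lambda_F=U_1\otimes\cdots\otimes U_c\otimes\mathbb F_2^D .$$
Here $U_j=\mathbb F_2^B$ if coordinate $j$ is free in $F$, and $U_j=\mathbb F_2^r$ otherwise.

For $F'\subset F$, the *restriction* $X|_{F'}$ applies $g_{z_j}$ in each factor $j$ that is free in $F$ and fixed to $z_j$ in $F'$. Maps on different tensor factors commute, so restriction is transitive. We add restriction arcs from each plane to its lines and from each line to its points.

The *entry* of a point label is its component in $\mathbb F_2^D$ at index $(1,\dots,1)$. The *word* of a line label consists of its $B$ components with index 1 in all fixed coordinates. If $L$ has direction $j$ and $z\in L$, then the entry of $X|_z$ is letter number $\iota(z_j)$ of the word of $X$.

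Call $X\in\Lambda_L$ admissible if its word is admissible for the line $\iota(L)$ of $[B]^c$. For each line $L$ we add a view $L^*$, whose labels are the admissible ones, and an inclusion arc $(L^*,L)$.

Every arc has exactly one end at a line, so the graph is bipartite. There are $O(q^c)\le N\lambda^{O(1)}$ views, of degree $O(q)$. Labels have at most $DB^2r^c$ bits, and the circuits have size $O(B^4r^{2c})$. This gives the size bounds.

For (i), regard the table of Proposition 4.2(i) as an element of $(\mathbb F_2^B)^{\otimes c}\otimes\mathbb F_2^D$ and restrict it to every face.

For (ii), suppose a fractional solution has supports of size at most $2^\lambda$ and defect at most $N/Z$. For large $N$ we have $N/Z\le\eta q^{c-2}/2$. We show that $\varphi$ is satisfiable.

**Step 1: decoders.** Replace each $p_L$ by $p_{L^*}$. Write $\delta(F,F')$ for the resulting $\ell_1$ error on an arc between faces. A line meets at most $2q$ such arcs, so these errors sum to at most $\eta q^{c-1}$. For fixed directions of $F$ and $F'$ there are at least $q^{c-1}$ arcs. Hence the mean of $\delta(F,F')$ over them is at most $\eta$.

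A line label is a matrix with $Dr^{c-1}$ columns in $\mathbb F_2^B$, and restriction to a point hashes every column. Apply Proposition 4.1 to each column. This gives maps $d_{L,z}:\Lambda_z\to\Lambda_L$ such that
$$e(L,z):=\Pr_{X\sim p_L}[d_{L,z}(X|_z)\ne X]$$
has mean over $z\in L$ at most $Dr^{c-1}\cdot2B\lambda/q\le2D/\lambda\le\eta$. Since $p_L$ is supported on admissible labels, we may assume that $d_{L,z}$ always outputs one.

For $z,z'\in L$, define the *transport* along $L$ by
$$T_{z,z'}(a)=d_{L,z}(a)|_{z'}.$$
We allow $z=z'$. The direction of $L$ will be clear from the context.

**Step 2: three local estimates.** In each estimate the directions are fixed, and all coordinates are uniform and independent.

First, compare $p_z$ and $p_{z'}$ with the restrictions of $p_L$. This gives
$$\mathbb E\|T_{z,z'}p_z-p_{z'}\|_1\le\mathbb E[\delta(L,z)+2e(L,z)+\delta(L,z')]\le4\eta.\tag{6}$$

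Second, for three points $z,z',z''$ on a line $L$, and $a\sim p_z$,
$$\Pr[T_{z',z''}T_{z,z'}a\ne T_{z,z''}a]\le3\eta.\tag{7}$$
Indeed, replacing $a$ by $X|_z$ with $X\sim p_L$ costs $\delta(L,z)$. Both sides then equal $X|_{z''}$, unless decoding fails at $z$ or at $z'$.

Third, for the corners $z^{00},z^{10},z^{01},z^{11}$ of a rectangle in a plane $P$, and $a\sim p_{z^{00}}$,
$$\Pr[T_{z^{10},z^{11}}T_{z^{00},z^{10}}a\ne T_{z^{01},z^{11}}T_{z^{00},z^{01}}a]\le10\eta.\tag{8}$$
Here we replace $a$ by $X|_{z^{00}}$ with $X\sim p_P$, at mean cost $2\eta$. Along a side from $z$ to $z'$ on a line $L$, the transport sends $X|_z$ to $X|_{z'}$ except with probability $\delta(P,L)+e(L,z)$. So each of the four sides costs at most $2\eta$ on average.

**Step 3: spreading one label.** Choose a uniform point $o$ and a label $a\sim p_o$. For any point $z$, put
$$z^i=(z_1,\dots,z_i,o_{i+1},\dots,o_c),\qquad A_0(z)=a,\qquad A_i(z)=T_{z^{i-1},z^i}A_{i-1}(z),$$
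where step $i$ has direction $i$. Let $A(z)=A_c(z)$.

Fix a direction $j$. Let $z$ be uniform, and obtain $\bar z$ from $z$ by resampling coordinate $j$. We claim that
$$\Pr[A(\bar z)\ne T_{z,\bar z}A(z)]\le c(10+4c)\eta\le9c^2\eta.\tag{9}$$

Given $(o,z,\bar z)$, consider the $\ell_1$ distance between the law of $A_{i-1}(z)$ and $p_{z^{i-1}}$. By (6), its mean is at most $4c\eta$. So we may use (7) and (8) with the starting label $A_{i-1}(z)$, at an additional cost $4c\eta$ each.

Now consider the identities
$$A_i(\bar z)=T_{z^i,\bar z^i}A_i(z),\qquad j\le i\le c,$$
with transport in direction $j$. Since $A_{j-1}(\bar z)=A_{j-1}(z)$, the identity for $i=j$ holds unless the event in (7) occurs for the points $z^{j-1},z^j,\bar z^j$. For $i>j$, it follows from the identity for $i-1$ unless the event in (8) occurs for the rectangle $z^{i-1},\bar z^{i-1},z^i,\bar z^i$. These triples and rectangles have the distributions required in Step 2. A union bound proves (9).

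Fix $(o,a)$ for which the sum over $j$ of the probabilities in (9) is at most $9c^3\eta$. On each line $L$, choose the point $z$ for which $d_{L,z}(A(z))$ agrees with the most labels $A(\bar z)$, $\bar z\in L$. Call this admissible line label $A(L)$. Then at most a fraction $9c^3\eta$ of the points $z$ have $A(L)|_z\ne A(z)$ for some line $L\ni z$.

**Step 4: returning to $[B]^c$.** For each coordinate $j$ and each $t\in[B]$, choose $\psi_j(t)$ uniformly from $\iota^{-1}(t)$. The product map $\psi$ sends a uniform point of $[B]^c$ to a uniform point of $\mathbb F_q^c$.

Give each point of $[B]^c$ the entry of $A$ at its image. Give each line the word of $A(L)$, where $L$ is the line containing its image. These words are admissible. For some $\psi$, the fraction of disagreeing points is at most $9c^3\eta<\kappa$. By Proposition 4.2(ii), $\varphi$ is satisfiable. ∎

**Remark 4.4.** The support bound $2^\lambda$ enters the number of views only through a power of $\lambda$. For this reason the gap $\alpha$ can be very large at almost no cost in $s$ or in $(\alpha\gamma)^{-2}$.

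## 5 Reducing the Number of Features

The system of Theorem 4.3 has up to $2^Z$ labels per view. To match the term $m/\alpha$ in (4), the number of labels must be only slightly larger than the permitted support. We therefore check each arc in small steps and keep only hash values of the current state.

**Theorem 5.1.** *For each integer $t\ge2$ there is an integer $K\ge8$, depending only on $t$, with the following property. Let $\varphi,N,\lambda,Z$ be as in Theorem 4.3, with $N$ large. Let $\ell\ge1$ be an integer with $\ell Z^K\le2^\lambda$. In time $\mathrm{poly}(N,\lambda,\ell)$ one can construct a projection system with at most $NZ^K$ views, degree at most $Z^K$, and at most $\ell^{t^2/(t-1)^2}Z^K$ labels per view. Moreover:*

*(i) if $\varphi$ is satisfiable, the system has a solution;*

*(ii) otherwise, every fractional solution with total support at most $\ell N/Z^K$ has defect greater than $N/Z^K$.*

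*Proof.* Call the system of Theorem 4.3 the *old* system, and pad its labels to $Z$ bits.

**Writing an arc as a sum.** Let $e=(v,v')$ be an old arc. Express "$X\in\Lambda_v$ and $Y=\pi_e(X)$" by a 3CNF formula of size $O(Z)$ with auxiliary variables.

We use one state space $\mathbb F_2^d$ for all arcs, with $d=O(Z)$. It has two $Z$-bit registers, one for each side of the bipartition. It also has a scratch coordinate for each occurrence of a variable in the formula. Write $[X]_v$ for the state with $X$ in the register of $v$ and zeros elsewhere.

Define sets $C_1,\dots,C_T\subset\mathbb F_2^d$, with $T=O(Z)$, in three phases.

1. For each coordinate of the register of $v$, take zero and the unit vector.
2. For each variable, take zero and the indicator vector of its occurrences. For a bit of $X$ or $Y$, this vector also includes the corresponding register coordinate. For each clause, take its at most seven satisfying assignments, written on its occurrence coordinates.
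3. For each coordinate of the register of $v'$, take zero and the unit vector.

Suppose that elements $\xi_i\in C_i$ sum to zero. The scratch coordinates force the choices in phase 2 to satisfy the formula. The registers then force the partial sums after phases 1 and 2 to be
$$[X]_v\quad\text{and}\quad[\pi_e(X)]_{v'}\qquad\text{for some }X\in\Lambda_v.\tag{10}$$
Every $X\in\Lambda_v$ arises in this way.

**The gadget.** Let $q_0\in[Z^{6t+3},2Z^{6t+3}]$ be a power of two. Put $q=q_0^t$, $H=q_0^{t-1}$ and $\ell_1=tq^{t-1}\ell$. Let $w$ be the least integer with $H^{w(t-1)}\ge2\ell_1$. For $K$ large in terms of $t$, we have $2\ell_1\le\ell Z^K\le2^\lambda$, so $w\le Z$.

Take the maps of Proposition 4.1, with values in $\Sigma=\mathbb F_q^w$. A random state with at most $2\ell_1$ values can be decoded from $t-1$ or $t$ hashes with error at most
$$tdHw/q\le\epsilon_0:=Z^{-6t}.$$

The gadget of $e$ has the following views, for all $\mathbf z\in\mathbb F_q^t$:

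- a *state view* $(i,\mathbf z)$ with labels in $\Sigma^t$, for $0\le i\le T$;
- a *step view* for $(i,\mathbf z)$ with labels $(a,\xi)\in\Sigma^t\times C_i$, for $1\le i\le T$;
- a *reduced view* $(i,j,\mathbf z_{-j})$ with labels in $\Sigma^{t-1}\times C_i$, for $1\le i\le T$ and $j\in[t]$.

Here $\mathbf z_{-j}$ omits coordinate $j$, so each reduced view is shared by $q$ tuples.

The step view has an arc to $(i-1,\mathbf z)$ with value $a$, and an arc to $(i,\mathbf z)$ with value $a+h_{\mathbf z}(\xi)$. It has an arc to each $(i,j,\mathbf z_{-j})$ with value $(a_{-j},\xi)$. One further view has a single label, which is mapped to $0$ in every $(0,\mathbf z)$ and every $(T,\mathbf z)$.

The state views after phases 1 and 2 are the *ports* $(v,\mathbf z)$ and $(v',\mathbf z)$. All gadgets at an old view share its ports.

By the choice of $w$, we have $|\Sigma|^t\le q^t(2\ell_1)^{t^2/(t-1)^2}$. This gives the size bounds for a suitable $K$. For (i), take an old solution, choose the $\xi_i$ as in (10), and label the views by these choices and the hashes of their partial sums.

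**Analysis of one gadget.** Consider a fractional solution. Suppose that on the gadget of $e$ all supports have size at most $\ell$, and the defect is at most $\delta:=Z^{-6}$.

Choose $\mathbf z$ uniformly and put $u_0=0$. Given $u_{i-1}$, draw $\xi_i$ from the distribution of the step view, conditioned on $a=h_{\mathbf z}(u_{i-1})$. If this condition has probability zero, draw $\xi_i$ arbitrarily. Put $u_i=u_{i-1}+\xi_i$. Errors add along the arcs, so the following hold given any $\mathbf z$:

- the law of $h_{\mathbf z}(u_i)$ is within $\ell_1$ distance $\delta$ of the distribution of the state view;
- the law of $(h_{\mathbf z_{-j}}(u_{i-1}),\xi_i)$ is within $\delta$ of that of the reduced view;
- $h_{\mathbf z}(u_T)=0$ except with probability $\delta$.

We show that $u_i$ is nearly independent of $\mathbf z$. Put $R=Z^{6(t-1)}$. Using additional randomness, we construct events $G_0\supseteq G_1\supseteq\cdots$ and distributions $\nu_i$ on at most $\ell_1$ states such that
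$$\Pr[G_i,\ u_i=u\mid\mathbf z]\le R\,\nu_i(u)\quad\text{for all }u,\mathbf z.\tag{11}$$
We start with the certain event and the point mass at zero.

For the induction step, let $\mathrm{Dec}_j$ be the decoder for $\nu_{i-1}$ with seeds $\mathbf z_{-j}$. Let $G'$ be the part of $G_{i-1}$ on which all $t$ decoders recover $u_{i-1}$. By (11), $\Pr[G_{i-1}\setminus G']\le tR\epsilon_0$.

Let $g_j(\cdot\mid\mathbf z_{-j})$ be the law of $\mathrm{Dec}_j(a)+\xi$, where $(a,\xi)$ is drawn from the reduced view. Define
$$\nu_i(u)=\frac1t\sum_j\mathbb E\,g_j(u\mid\mathbf z_{-j}),\qquad g(u\mid\mathbf z)=\min_jg_j(u\mid\mathbf z_{-j}).$$
The distribution $\nu_i$ has at most $\ell_1$ values. Put $f(u\mid\mathbf z)=\Pr[G',\ u_i=u\mid\mathbf z]$. Comparison with each reduced view gives $\sum_u(f-g_j)_+\le\delta$, and hence $\sum_u(f-g)_+\le t\delta$.

Each $g_j$ ignores coordinate $j$. For each $u$, the Loomis–Whitney inequality [17] in its functional form, followed by the arithmetic–geometric mean inequality, gives
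$$\mathbb E\,g^{t/(t-1)}\le\mathbb E\prod_jg_j^{1/(t-1)}\le\prod_j(\mathbb E g_j)^{1/(t-1)}\le\nu_i(u)^{t/(t-1)}.$$
It follows that $\mathbb E(g-R\nu_i(u))_+\le R^{-1/(t-1)}\nu_i(u)$.

Now thin $G'$ at random to an event $G_i$ with
$$\Pr[G_i,\ u_i=u\mid\mathbf z]=\min\{f(u\mid\mathbf z),\ g(u\mid\mathbf z),\ R\nu_i(u)\}.\tag{12}$$
This proves (11), and loses probability at most $t\delta+R^{-1/(t-1)}$. Therefore
$$1-\Pr[G_T]\le\beta:=T\big(tR\epsilon_0+t\delta+R^{-1/(t-1)}\big)=O(tZ^{-5}).$$

Both $g_j$ and the conditional law of $u_i$ dominate the measure (12), whose mean mass is at least $1-\beta$. Their mean $\ell_1$ distance is thus at most $2\beta$. So resampling one seed changes the conditional law of $u_i$ by at most $4\beta$ on average. Resampling the seeds in turn gives
$$\mathbb E\|\mathrm{Law}(u_i\mid\mathbf z)-\mathrm{Law}(u_i)\|_1\le4t\beta.\tag{13}$$

For fixed $u\ne0$, decoding the uniform law on $\{0,u\}$ shows that $\Pr[h_{\mathbf z}(u)=0]\le2\epsilon_0$. By (11), the event $G=G_T\cap\{u_T=0\}$ therefore has probability at least $1-\beta-\delta-2R\epsilon_0\ge1-2\beta$.

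Let $\mu$ be the law, given $G$, of the label $X$ in (10). By (11) it has at most $\ell_1$ values. Conditioning on $G$ changes a law by at most $4\beta$ in $\ell_1$. With (13), this gives
$$\mathbb E\|h_{\mathbf z}[\mu]_v-p_{(v,\mathbf z)}\|_1\le4\beta+4t\beta+\delta\le7t\beta.\tag{14}$$
The same bound holds for $\pi_e\mu$ at the ports of $v'$.

**Recovering an old fractional solution.** For each old view $v$, let $\bar p_v$ minimize the left side of (14) over all distributions on $\Lambda_v$ with at most $\ell_1$ values. This choice depends only on the ports of $v$.

For a gadget as above, the hashes of $\bar p_v$ and $\mu$ have mean distance at most $14t\beta$. Applying the decoder of their equal mixture gives
$$\|\bar p_v-\mu\|_1\le14t\beta+4\epsilon_0\le16t\beta.$$
Likewise $\|\bar p_{v'}-\pi_e\mu\|_1\le16t\beta$. So, for large $N$, the arc $e$ contributes at most $32t\beta\le1/(2Z^3)$ to the defect of $\bar p$.

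Finally, suppose that the total support is at most $\ell N/Z^K$ and the defect is at most $N/Z^K$. Each new view belongs to at most $Z$ gadgets. So at most $NZ^{1-K}+NZ^{6-K}\le N/(4Z)$ gadgets fail the assumptions of our analysis, and their arcs contribute at most 2 each. There are at most $NZ^2$ old arcs in all. Hence $\bar p$ has defect at most $N/Z$, with supports of size at most $\ell_1\le2^\lambda$. By Theorem 4.3, $\varphi$ is satisfiable. ∎

## 6 Lower Bounds and Comparison

### 6.1 The Main Result

**Theorem 6.1.** *For each $\varepsilon\in(0,1)$ there is $C\ge1$ such that the following holds for large $N$. Let $\varphi$ have size $N$, and let $s,\alpha,\gamma$ be given. In either case below, one can construct samples in the unit ball such that:*

- *if $\varphi$ is satisfiable, the optimal value of (2) is at most $1/(2\gamma^2)$;*
- *otherwise, every hyperplane misclassifies more than $\alpha s$ samples.*

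*(a) Suppose that $m$ is also given and $\min\{s,\ m/\alpha,\ (\alpha\gamma)^{-2}\}\ge N(N\alpha)^\varepsilon$. Then the samples have $m$ features, and the construction takes time $\mathrm{poly}(s,m)$.*

*(b) Suppose that $\min\{s,\ (\alpha\gamma)^{-2}\}\ge N^{1+\varepsilon}\log^C(N\alpha)$. Then the construction takes time $\mathrm{poly}(s)\exp(N^\varepsilon\log^C(N\alpha))$.*

*Proof.* It suffices to obtain some $s_0\le s$, with at most $s_0$ violations in the satisfiable case and more than $2\alpha s_0$ errors otherwise. We then repeat every sample $\lfloor s/s_0\rfloor\ge s/(2s_0)$ times. Put $\lambda=\lceil4\log(N\alpha)\rceil$.

(a) Choose $t$ with $t^2/(t-1)^2\le1+\varepsilon/2$, and take $K$ from Theorem 5.1. Apply Theorem 4.3 with $\varepsilon/(40K)$ in place of $\varepsilon$, and put $Y=Z^K$. For large $N$, uniformly in $\alpha$,
$$4096\,Y^{15}\le(N\alpha)^{\varepsilon/2}.\tag{15}$$

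Apply Theorem 5.1 with $\ell=5\alpha Y^4$, which satisfies $\ell Y\le2^\lambda$. The number of labels per view is at most $25\alpha^{1+\varepsilon/2}Y^9\le2^\lambda\le2^Y$. So Proposition 3.1 applies with $Y$ in place of $Z$.

Its support bound $5\alpha NY^3$ equals $\ell N/Y$, and its defect bound is $N/Y$. By Theorem 5.1(ii), an unsatisfiable $\varphi$ therefore forces more than $2\alpha s_0$ errors. By (15) and the hypothesis, $s_0\le s$, the norm bound in Proposition 3.1(i) is at most $\gamma^{-2}$, and the number of features is at most
$$25\alpha^{1+\varepsilon/2}NY^{12}\le\alpha N(N\alpha)^\varepsilon\le m.$$
We pad the samples with zero features.

(b) Apply Theorem 4.3 with $\varepsilon/15$, list all labels, and use Proposition 3.1 with $Q=2^Z$. This takes time $2^{O(Z)}$. For large $N$ we have $5\alpha NZ^3\le2^\lambda$, so Theorem 4.3(ii) applies. For a suitable $C$, both $s_0$ and $4096NZ^{15}$ are at most $N^{1+\varepsilon}\log^C(N\alpha)$. ∎

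**Theorem 6.2.** *Assume ETH.*

*(i) Fix rationals $a_1,\dots,a_4\ge0$ with $\min\{a_2,\ a_3-a_1,\ 2(a_4-a_1)\}>0$. Consider the instances with*
$$\alpha=2\lceil\zeta^{a_1}\rceil,\quad s=\lceil\zeta^{a_2}\rceil,\quad m=\lceil\zeta^{a_3}\rceil,\quad1/\gamma=\lceil\zeta^{a_4}\rceil,\qquad\zeta=1,2,\dots$$
*On these instances $\alpha$-SCSVM can be solved in randomized time $\exp(O(k\log k))\,\mathrm{poly}(n)$ as $\zeta\to\infty$. It cannot be solved in time $\exp(k^{1-\delta})\,\mathrm{poly}(n)$ for any $\delta\in(0,1)$.*

*(ii) There is an absolute constant $C_0$ such that no algorithm running in time $\mathrm{poly}(n,m,1/\gamma)$ achieves, for all small $\gamma$, the factor*
$$\alpha=\Big\lfloor\frac1{\gamma\log^{C_0}(1/\gamma)}\Big\rfloor.$$

*Proof.* An algorithm for $\alpha$-SCSVM decides $\varphi$ as follows. We run it on the samples of Theorem 6.1 up to its time bound. We accept if it outputs a hyperplane with at most $\alpha s$ errors.

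(i) All four parameters are $k^{O(1)}$, so the upper bound follows from Theorem 2.2. For the lower bound, choose $\zeta$ with $k\asymp N^{1+\delta}$. Then $\alpha=N^{O(1)}$, so Theorem 6.1(a) applies for a small enough $\varepsilon$ and runs in polynomial time. We would decide $\varphi$ in time $\exp(O(N^{1-\delta^2}))$, contrary to ETH.

(ii) Take $C$ from Theorem 6.1 for $\varepsilon=1/4$, and put $C_0=2C$. Choose $\log(1/\gamma)=\lceil N^{1/(2C)}\rceil$ and $s=N^2$. Then $(\alpha\gamma)^{-2}\ge N^2$ and $\log^C(N\alpha)=O(\sqrt N)$. So Theorem 6.1(b) applies, and we would decide $\varphi$ in time $\exp(O(N^{3/4}))$. ∎

### 6.2 Comparison with Existing Methods

**Remark 6.3 (L1-SVM).** Take $\rho=\gamma^{-2}$ in (1), and compare its minimizer with the point $\theta^*$ of Section 2. The hinge loss of the minimizer, and hence its number of errors, is at most
$$\tfrac12+s(1+\sqrt{10}/\gamma)\le5s/\gamma.$$
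By Theorem 6.2(ii), no polynomial-time method that returns a hyperplane improves this worst-case guarantee by more than a polylogarithmic factor.

**Remark 6.4 (the penalty problem).** On the samples of Theorem 6.1, the optimal value of (3) is at most $1/(2\gamma^2)$ if $\varphi$ is satisfiable. Otherwise more than $\alpha s$ entries of $z$ are at least 1, so the value is at least $\rho/2$. Let $\Gamma\ge1$ and $\rho>\Gamma/\gamma^2$. Then the same lower bounds apply to minimizing (3) within a factor $\Gamma$.

**Remark 6.5 (proper learning).** An $\alpha$-agnostic proper learner [9] outputs a halfspace whose error is at most $\alpha$ times the optimal margin error, plus $\epsilon$. Run such a learner on the uniform distribution over our samples, with margin $\gamma/2$ and $\epsilon=1/(2n)$. It separates the two cases of Theorem 6.1. The proof of Proposition 3.1 is unaffected if a zero score is classified as positive.

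Hence, for $\alpha\asymp\gamma^{-a}$ with $0\le a<1$, ETH excludes running time $\exp((\alpha\gamma)^{-2+\delta})\,\mathrm{poly}(m/\epsilon)$ for every $\delta>0$. This matches the algorithm of [9], because $1/\epsilon$ is polynomial in $1/\gamma$ on the instances of Theorem 6.2(i) that we construct. The improper learner of [7] has exponent $\tilde O(1/(\alpha\gamma))$. So requiring a hyperplane at least squares the exponent, up to lower-order factors, on this whole range.

## 7 Conclusions

We studied the cost of keeping the number of errors within a factor $\alpha$ of the limit in the SCSVM model of Lu and Li. Under ETH, this cost is exponential in $\min\{s,\ m/\alpha,\ (\alpha\gamma)^{-2}\}$, up to a factor $k^{o(1)}$ in the exponent, for all polynomial scalings of the parameters. Each of the three terms is attained by a simple algorithm. The lower bound comes from a projection system of almost linear size whose sparse fractional solutions can be rounded.

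The lower bounds are worst-case statements about algorithms that output a hyperplane. We have not determined the factor $k^{o(1)}$ or the best constant $C_0$.
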